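# An oracle inequality for smooth self-modeling regression, and the minimax rate under shape invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the model $Y_{ij}=f(t_{ij},\theta_i)+\varepsilon_{ij}$ for $n$ individuals with at least $T$ observations each, where both $f$ and the parameters $\theta_i$ are unknown. Kneip and Gasser proved that least squares is consistent as $n,T\to\infty$. We obtain rates for a corrected least-squares estimator. The model class may have any structure, provided that it is compact, $s$-smooth in $\theta$ with $s>1$, and determines $\theta$ stably from the curve. We assume a random design of known law, sub-Gaussian errors of unknown law, and a regular parameter density. For a class with entropy exponent $\gamma$ and $C\log T\le n\le T^{s(1+\gamma/2)-1}$, the mean squared distance from the true curves to the fitted model is $O((nT)^{-2/(2+\gamma)})$. For the four-parameter shape-invariant model, with $n\ge C\log T$ growing at most polynomially in $T$, the minimax squared error for the shape has exact order
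$$(nT)^{-2s/(2s+1)}+\{T\log(e+n/T^{s-1/2})\}^{-s}.$$
For periodic shapes and a sufficiently large error class, the exact order is found without an upper bound on $n$.

## 1. Introduction

Suppose that one process is recorded on each of $n$ individuals, and that the records satisfy
$$Y_{ij}=f(t_{ij},\theta_i)+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,T_i. \tag{1}$$
The function $f$ describes what the curves have in common, and the $d$-dimensional vectors $\theta_i$ describe how they differ. In self-modeling nonlinear regression (SEMOR), due to Lawton, Sylvestre and Maggio (1972), one specifies only a class containing $f$. The leading example is the shape-invariant model (SIM)
$$f^z(t,\theta)=\theta^{(1)}z\Big(\frac{t-\theta^{(3)}}{\theta^{(2)}}\Big)+\theta^{(4)}, \tag{2}$$
with unknown shape $z$. Put $T=\min_iT_i$.

The main theorem of Kneip and Gasser (1988) states that, in an identifiable compact class, least squares followed by normalization is strongly consistent as $n,T\to\infty$. It gives no rate. One would like to know whether all $nT$ observations can be used efficiently for $f$, although each $\theta_i$ is determined only to order $T^{-1/2}$. The obstacle is the incidental parameter bias of Neyman and Scott (1948). For least squares it comes from the curvature of the family of curves, and it does not decrease with $n$ [Miolane, Holmes and Pennec (2017), Huang (2026)].

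Later work has concentrated on particular models. Kneip and Engel (1995) derived limit distributions under shape invariance, and Vimond (2010) obtained efficient parameter estimates for a fixed number of periodic curves. Bigot and Gadat (2010) treated randomly shifted curves at a fixed noise level as a deconvolution problem.

The closest result in which both $n$ and $T$ grow is that of Bigot and Gendre (2013). They consider periodic shifts, a Sobolev shape, an equispaced design and Gaussian errors. For $n\asymp T^\alpha$ with $\alpha\le1/6$, they bound the squared error by $T^{-1}+(nT)^{-2s/(2s+1)}$, and they show that this is optimal if $\alpha\le1/(2s)$. Dou, Fan and Zhou (2024) find minimax rates for band-limited shapes whose Fourier coefficients are bounded below. For parametric panel likelihoods, corrections of high order are given by Bonhomme, Jochmans and Weidner (2024) and by Beyhum, Dhaene, Pakel and Weidner (2026).

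Under the assumptions of Section 2, which are stronger than those needed for consistency, we prove two theorems.

Theorem 1 is a finite-sample oracle inequality for a general SEMOR class. In it the unknown parameters cost at most $T^{-s}$ in squared error. The estimator also has the consistency properties found by Kneip and Gasser, uniformly over individuals, when $T/\log n\to\infty$.

Theorem 2 shows that the resulting rate is exact for the SIM, including its logarithm. For $n$ between $C\log T$ and any fixed power of $T$, the rate $(nT)^{-2s/(2s+1)}$ is attainable if and only if $n=O(T^{s-1/2})$.

Several ingredients are borrowed. Replacing a criterion by an unbiased version is the corrected score idea of Nakamura (1990). Polynomial approximation followed by unbiased estimation is taken from functional estimation [Lepski, Nemirovski and Spokoiny (1999)]. Polynomial graphs over approximate tangent spaces are used in manifold estimation [Aamari and Levrard (2019)]. The resolution $(T\log n)^{-1/2}$, saturating at $1/T$, occurs for binomial mixtures [Vinayak, Kong, Valiant and Kakade (2019)]. The role of spectral gaps in lower bounds is known from Bandeira, Niles-Weed and Rigollet (2020). The main additional step here is to bound the fluctuation of the corrected criterion by the loss itself, for an arbitrary class (Lemmas B and D).

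Section 2 gives the assumptions and Section 3 the estimator. Rates are stated in Section 4, and their optimality in Section 5. All proofs are in the Appendix.

## 2. Model assumptions

Let $J$ be a compact interval and $\nu$ a known probability measure on $J$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\nu)$, and we put $g_\vartheta=g(\cdot,\vartheta)$ and $f_i=f_{\theta_i}$.

Let $D$ and $D^+$ be compact $d$-dimensional boxes, with $D$ in the interior of $D^+$. To cover periodic shifts, some factors of both boxes may be the circle $\mathbb R/\mathbb Z$. Closed balls are denoted by $\mathbb B(\theta,h)$.

Fix $s>1$, and put $s_0=\lceil s\rceil-1$ and $\beta=\min(1,s-1)$. The $C^s$ norm is the maximum of the sup norms of the derivatives up to order $s_0$ and the $(s-s_0)$-Hölder constants of those of order $s_0$.

**ASSUMPTION 1.** The $\theta_i$ are i.i.d. with unknown law $F$ and support $S\subset D$. The law has a density $\pi$ such that
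$$\sup_{\mathbb B(\theta,2h)}\pi\le B_F\,h^{-d}F(\mathbb B(\theta,h)),\qquad \theta\in S,\quad 0<h\le\operatorname{diam}D.$$

For a suitable $B_F$, this holds for any density bounded above and below on a convex body. It also holds for products of bounded beta densities.

**ASSUMPTION 2.** Given the parameters, the pairs $(t_{ij},\varepsilon_{ij})$ are independent, $t_{ij}$ has law $\nu$, and
$$E(e^{\lambda\varepsilon_{ij}}\mid t_{ij},\theta_1,\dots,\theta_n)\le e^{\sigma^2\lambda^2/2},\qquad\lambda\in\mathbb R.$$

The error laws may therefore vary with $i$, $j$, $t_{ij}$ and $\theta_i$. Only the bound $\sigma$ is known.

**ASSUMPTION 3.** The function $f$ belongs to a known compact set $\mathscr M\subset C(J\times D^+)$. Every $g\in\mathscr M$ satisfies $\sup_t\|g(t,\cdot)\|_{C^s}\le B$ and, for a constant $\kappa>0$,
$$\|g_\vartheta-g_{\vartheta'}\|\ge\kappa|\vartheta-\vartheta'|,\qquad\vartheta,\vartheta'\in D^+. \tag{3}$$

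Condition (3) is a quantitative form of the identifiability of the individual parameters. The function $f$ itself may still be determined only up to reparametrization. We therefore measure error by distances between curves:
$$\operatorname{dist}(y,g)=\min_{\vartheta\in D^+}\|y-g_\vartheta\|,\qquad \Delta_g(\theta)=\operatorname{dist}(f_\theta,g),\qquad L_n(g)=\frac1n\sum_{i=1}^n\Delta_g(\theta_i)^2.$$
This is the $L^2$ version of the quantity shown to vanish in relation (19) of Kneip and Gasser (1988).

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend on $\mathscr M,\nu,D,D^+$ and the constants in the assumptions, but not on $f$, $F$, the error laws, the sample sizes, or the tuning parameters $A$ and $k$ below. We say that $\mathscr M$ has *entropy exponent* $\gamma>0$ if it has an $\epsilon$-net in sup norm with at most $\exp(C\epsilon^{-\gamma})$ elements for every $\epsilon>0$.

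**EXAMPLE 1: Population parameter.** Suppose that $\mathscr M$ is a Lipschitz image of a compact Euclidean set. Then it has $\epsilon$-nets of size polynomial in $1/\epsilon$.

**EXAMPLE 2: SIM.** Let $z$ in (2) range over the members of a ball of $C^s(\mathbb R)$ for which (3) holds. The usual entropy bound for Hölder balls gives $\gamma=1/s$. The same exponent applies to sums of several such components.

**EXAMPLE 3: No structure.** Let $\mathscr M$ consist of all members of a ball of $C^s(J\times D^+)$ that satisfy (3). Then $\gamma=(d+1)/s$.

## 3. The corrected SEMOR approach

The parameter $\theta_i$ depends nonlinearly on $f_i$, whereas linear functionals of $f_i$ have unbiased estimates. We use such functionals as local parameters, common to all competing models.

**DEFINITION 1.** A *frame* consists of a curve $y_0$ and an orthonormal system $\phi=(\phi_1,\dots,\phi_d)$ in $L^2(\nu)$. Its coordinates are $\xi(y)=\int\phi\,(y-y_0)\,d\nu$. A function $g\in\mathscr M$ is *adapted* to the frame if there is a $\vartheta_0\in D$ such that $\|g_{\vartheta_0}-y_0\|\le r_0/4$ and the Jacobian of $\vartheta\mapsto\xi(g_\vartheta)$ at $\vartheta_0$ has all singular values at least $\kappa/2$.

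**PROPOSITION 1.** *Under Assumption 3, $r_0>0$ can be chosen so that the following holds. Put $Q=[-r_0,r_0]^d$. For each frame and each adapted $g$ there is a map $\psi^g:Q\to D^+$ such that, with $G^g(x)=g_{\psi^g(x)}$:*

(i) *$\xi(G^g(x))=x$, and the $C^s$ norms of $\psi^g$ and of every $G^g(t,\cdot)$ are at most $C$.*

(ii) *If $\|y-y_0\|\le r_0/4$, then*
$$\operatorname{dist}(y,g)\le\|G^g(\xi(y))-y\|\le C\operatorname{dist}(y,g).$$

(iii) *For each integer $k\ge1$ there is a function $P^g(t,x)$, polynomial in $x$ of total degree at most $k$, such that on $J\times\frac12Q$*
$$|\partial_x^\alpha(P^g-G^g)|\le Ck^{|\alpha|-s}\quad(|\alpha|\le s_0),\qquad |\partial_x^\alpha P^g|\le (Ck)^{|\alpha|}k^{-s}\quad(|\alpha|>s_0).$$

Given vectors $X_1,\dots,X_m\in\mathbb R^d$, define a linear functional $\Lambda$ on the polynomials of degree at most $m$ by $\Lambda1=1$ and
$$\Lambda(x_{a_1}\cdots x_{a_l})=\frac{(m-l)!}{m!}\sum_{j_1,\dots,j_l\ \mathrm{distinct}}X_{j_1,a_1}\cdots X_{j_l,a_l}. \tag{4}$$
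If the $X_j$ are independent with common mean $x$, then $E\Lambda p=p(x)$, whatever their distributions.

**DEFINITION 2.** Let $A\subset\mathscr M$ be finite, let $m=\lfloor T/3\rfloor$, and let $k\le m/2$ be a positive integer. Divide the first $3m$ observations of each individual into blocks $I_1,I_2,I_3$ of size $m$. Fix a small constant $\delta$ and a large constant $C_0$. The *corrected SEMOR estimates* are obtained in three steps.

(i) *Localization.* Let $\check f_i$ be the least-squares fit to block $I_1$ within a fixed finite $\delta/2$-net, for $\|\cdot\|$, of the set $\{g_\vartheta:g\in\mathscr M,\vartheta\in D^+\}$. Put $n_0=\min(n,T)$ and
$$A_0=\Big\{g\in A:\ \min_{\vartheta\in D}\|\check f_i-g_\vartheta\|\le2\delta\ \text{ for all } i\le n_0\Big\}.$$
If this set is empty, take $A_0=A$. Let $g^0$ be the first element of $A_0$. Let $\phi_i$ be an orthonormal basis of the span of the $d$ partial derivatives of $\vartheta\mapsto g^0_\vartheta$, taken at a point of $D$ that minimizes $\|\check f_i-g^0_\vartheta\|$.

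(ii) *Coordinates.* For $j\in I_2$ put $X_{ij}=\phi_i(t_{ij})\{Y_{ij}-\check f_i(t_{ij})\}$. Let $\bar X_i$ be their average and $\Lambda_i$ the corresponding functional (4). *Retain* individual $i$ if every $g\in A_0$ is adapted to $(\check f_i,\phi_i)$, if $|\bar X_i|\le r_0/2$, and if $m^{-1}\sum_j|X_{ij}|^2\le C_0$.

(iii) *Corrected least squares.* Let $P_i^g$ and $\psi_i^g$ be given by Proposition 1 in the frame $(\check f_i,\phi_i)$. Let $\tilde f$ minimize over $g\in A_0$ the criterion
$$\sum_{i\ \mathrm{retained}}\ \frac1m\sum_{j\in I_3}\Lambda_i\big[\{Y_{ij}-P_i^g(t_{ij},\cdot)\}^2\big]. \tag{5}$$
Put $\tilde\theta_i=\psi_i^{\tilde f}(\bar X_i)$ if $i$ is retained, and let $\tilde\theta_i$ be a fixed point of $D$ otherwise.

**REMARK.** The first step needs only a fixed accuracy $\delta$. Only finitely many frames can occur, so fixed rules for all choices make the estimates measurable.

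## 4. Rates of convergence

**THEOREM 1.** *Let Assumptions 1–3 hold. For suitable constants $\delta$ and $C_0$, the following is true for all $n$ and $T$, all finite nonempty $A\subset\mathscr M$, and all integers $k$ with $\sqrt T\le k\le cT$. Put*
$$\epsilon_A=\min_{g\in A}\ \sup_{J\times D^+}|g-f|,\qquad b_k(A)=\epsilon_A^2+k^{-2s}+e^{Ck^2/T}\,\frac{\log(2|A|)}{nT}.$$

(a) *$E\,L_n(\tilde f)\le C\{b_k(A)+e^{-cn}\}$.*

(b) *For every $\tau>0$, with probability at least $1-3e^{-\tau}-Cne^{-cT}-Ce^{-cn}$,*
$$L_n(\tilde f)\le C\Big\{b_k(A)+e^{Ck^2/T}\frac{\tau}{nT}\Big\}.$$

(c) *$E\,n^{-1}\sum_i\|\tilde f_{\tilde\theta_i}-f_i\|^2\le C\{b_k(A)+e^{-cn}+T^{-1}\}$.*

**COROLLARY 1.** *Suppose in addition that $\mathscr M$ has entropy exponent $\gamma$. For $T\ge C$ and $n\ge C\log T$, there are deterministic choices of $A$ and $k$ for which*
$$E\,L_n(\tilde f)\le C(nT)^{-2/(2+\gamma)}+C\Big[T\min\Big\{T,\ \log\Big(e+\frac{n}{T^{s(1+\gamma/2)-1}}\Big)\Big\}\Big]^{-s}. \tag{6}$$

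**REMARKS.** (a) The first term in (6) is the usual rate for $nT$ independent observations from a class of this entropy. It dominates when $n\le T^{s(1+\gamma/2)-1}$. This boundary is $T^{s-1/2}$ in Example 2 and $T^{s+(d-1)/2}$ in Example 3.

(b) In Example 1, the choice $k=\lceil\sqrt T\rceil$ gives the bound $C\{\log(nT)/(nT)+T^{-s}\}$ for $n\ge C\log T$.

(c) The term $T^{-1}$ enters the bound for the individual fitted curves. It does not enter the bound for the model.

To estimate $f$ and $\theta_i$ themselves, a normalization is needed. The next assumption follows from the identifiability and continuity hypotheses in the theorem of Kneip and Gasser (1988), with $D^+$ as their compact parameter set; see their relation (20).

**ASSUMPTION 4.** The members of $\mathscr M$ are defined on $J\times\mathscr R$, where $\mathscr R\supset D^+$, and $\mathscr M$ is compact for uniform convergence on compact sets. An operator $N$ assigns a homeomorphism of $\mathscr R$ to each pair consisting of a $g\in\mathscr M$ and a law on $D^+$. Whenever $\chi:S\to D^+$ satisfies $g_{\chi(\theta)}=f_\theta$ on $S$, we have $N(g,F\circ\chi^{-1})=\chi$ on $S$. At such pairs, $N(\cdot,\cdot)$ and $N(\cdot,\cdot)^{-1}$ are continuous, with the weak topology on laws.

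Let $\tilde F$ be the empirical law of the $\tilde\theta_i$, and put
$$\hat f(t,\theta)=\tilde f(t,N(\tilde f,\tilde F)(\theta)),\qquad\hat\theta_i=N(\tilde f,\tilde F)^{-1}(\tilde\theta_i).$$

**COROLLARY 2.** *Let Assumptions 1–4 hold, and let $n\to\infty$ with $T/\log n\to\infty$. Choose $A$ and $k$ as in Theorem 1, with $b_k(A)\to0$ and $e^{Ck^2/T}\log n=o(nT)$. Then, with probability 1,*
$$\sup_{J\times S}|\hat f-f|\to0\qquad\text{and}\qquad\max_{i\le n}|\hat\theta_i-\theta_i|\to0.$$

Such choices exist by compactness of $\mathscr M$, and those of Corollary 1 qualify.

## 5. Optimality under shape invariance

Consider (2) with $J=[0,1]$, uniform $\nu$, and $T_i=T$. There are two versions of the model.

In the *interval version*, $D^+$ is a box on which $\theta^{(1)},\theta^{(2)}>0$, and we fix a nondegenerate compact interval $J'\subset(0,1)$. In the *periodic version*, $z$ has period 1, $\theta^{(1)}>0$, $\theta^{(2)}=1$, $\theta^{(3)}\in\mathbb R/\mathbb Z$, and $J'=J$. In either version, any of $\theta^{(1)},\theta^{(2)},\theta^{(4)}$ may be fixed at $1,1,0$, respectively, and removed from the parameter.

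Let $\mathscr Z$ be the set of shapes with $\|z\|_{C^s(\mathbb R)}\le B_0$ for which $f^z$ satisfies (3). We assume that some shape meets these conditions with a smaller $B_0$ and a larger $\kappa$. For large $B_0$ and small $\kappa$, the shapes $e^{-x^2}$ and $\cos2\pi x$ do so in the two versions.

A shape is defined only up to the transformations in (2), so we use the loss
$$\rho(\hat z,z)=\min_{\vartheta\in D^+}\|\hat z-f^z_\vartheta\|_{L^2(J')}.$$
For periodic shifts this is the distance used by Bigot and Gendre (2013). Let $\mathrm{Risk}_{n,T}=\inf_{\hat z}\sup E\rho(\hat z,z)^2$. The infimum is over all estimators, possibly randomized. The supremum is over $z\in\mathscr Z$ and all laws allowed by Assumptions 1 and 2. Put
$$r_{n,T}=(nT)^{-2s/(2s+1)}+\big[T\min\{T,\log(e+n/T^{s-1/2})\}\big]^{-s}.$$

**THEOREM 2.** *The following statements hold for all sufficiently large $T$.*

(a) *In both versions, $\mathrm{Risk}_{n,T}\le Cr_{n,T}$ for all $n\ge C\log T$.*

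(b) *In the interval version, fix $q>0$ and let $B_F$ be large enough, depending on $q$. Then $\mathrm{Risk}_{n,T}\ge c\,r_{n,T}$ for all $n\le T^q$, with constants depending on $q$. This holds even if $F$ is known and the errors are $N(0,\sigma^2)$.*

(c) *In the periodic version, let $B_F$ admit the uniform law on $D$. Then $\mathrm{Risk}_{n,T}\ge c\,r_{n,T}$ for $\log n\le cT$, again with known $F$ and Gaussian errors. If $\sigma\ge\sup_{z\in\mathscr Z}\sup|f^z|$, the lower bound over the full error class holds for every $n$.*

**REMARKS.** (a) In these ranges, $\mathrm{Risk}_{n,T}$ has the order $(nT)^{-2s/(2s+1)}$ exactly when $n=O(T^{s-1/2})$. Beyond that point, further individuals help only logarithmically.

(b) Under the last condition of (c), the risk stays above $cT^{-2s}$ for every $n$. With unspecified error laws, the requirement $T\to\infty$ in the consistency theorem thus cannot be removed in general by changing the estimator.

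## 6. Conclusions

For smooth SEMOR classes, the common model can be estimated much more accurately than any single curve. One construction gives this gain for every such class, and under shape invariance its rate is optimal in the ranges of Theorem 2.

The results have limits. They do not cover deterministic designs or errors with only four moments, both of which Kneip and Gasser allow. The tuning uses $s$ and $\gamma$, and a search over a net is not a practical algorithm. For the interval version of the SIM, the lower bound is proved only when $n$ is at most polynomial in $T$.

## APPENDIX

**PROOF OF PROPOSITION 1.** Choose $h_0\le1/4$ so that balls of radius $h_0$ centered in $D$ lie in $D^+$, and so that the Jacobian of $\Psi(\vartheta)=\xi(g_\vartheta)$ varies by at most $\kappa/4$ on such a ball. This is possible uniformly in $g$ and the frame.

By the contraction proof of the inverse function theorem, $\Psi$ is injective on $\mathbb B(\vartheta_0,h_0)$, and its image contains the ball of radius $\kappa h_0/4$ about $\Psi(\vartheta_0)$. With $r_0=\kappa h_0/(8\sqrt d)$, that ball contains $Q$. Let $\psi^g$ be the inverse on $Q$. The chain rule gives (i).

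For (ii), let $g_\vartheta$ be nearest to $y$. Then $\|g_\vartheta-y\|\le r_0/2$ and $\|g_\vartheta-y_0\|\le3r_0/4$. Hence $\xi(g_\vartheta)\in Q$, and $|\vartheta-\vartheta_0|\le r_0/\kappa\le h_0$ by (3). It follows that $G^g(\xi(g_\vartheta))=g_\vartheta$. The upper bound holds because $G^g$ and $\xi$ are Lipschitz, and the lower bound is immediate.

For (iii), first let $p$ be a polynomial of degree at most $l$ with $|p|\le1$ on $Q$. Bernstein's ellipse inequality, applied in each variable, gives $|p|\le e^{Cl\varrho}$ on the complex polydisc of radius $\varrho\le r_0/4$ about any point of $\frac12Q$. For $1\le|\alpha|\le l$, Cauchy's estimate with $\varrho=r_0|\alpha|/(4l)$ yields
$$|\partial^\alpha p|\le(Cl)^{|\alpha|}\quad\text{on }\tfrac12Q. \tag{7}$$

Jackson's theorem on a cube [Timan (1963)] provides polynomials $P_j$ of degree at most $2^j$, depending linearly on $G=G^g(t,\cdot)$, with $\sup_Q|P_j-G|\le C2^{-js}$. Take $P^g=P_{j_*}$, where $2^{j_*}\le k<2^{j_*+1}$, and apply (7) to $P_j-P_{j-1}$. Summing over $j>j_*$ proves the claim for $|\alpha|<s$. Summing over $j\le j_*$ proves it for $|\alpha|>s$.

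The case $|\alpha|=s$ occurs only for integer $s$. A derivative of $P^g$ of order $s-1$ is then within $C/k$ of a $C$-Lipschitz function, and its second derivatives are bounded by $Ck$. A difference quotient with step $r_0/(2k)$ bounds its first derivatives by $C$. □

Four lemmas are needed for Theorem 1. Assumption 1 implies the doubling property $F(\mathbb B(\theta,2h))\le CF(\mathbb B(\theta,h))$ for $\theta\in S$. In particular, balls of any fixed radius centered in $S$ have mass bounded below.

**LEMMA A.** *Let $\theta\in S$, let $h$ be small, and let $p$ be an $L^2(\nu)$-valued polynomial of degree at most $s_0$. Then $\|p\|\ge c\sup_{\mathbb B(\theta,h)}\|p\|$ on a subset of $\mathbb B(\theta,h)$ that carries at least half of its $F$-mass.*

**PROOF.** Taking the inner product with a suitable unit vector reduces the claim to scalar $p$. We use the inequality of Brudnyi and Ganzburg (1973): the supremum of $|p|$ on a ball is at most $C(d,s_0,a)$ times its supremum on any measurable subset of relative volume at least $a$. For small $c$, the subset where $|p|<c\sup|p|$ therefore has volume at most $h^d/(2B_F)$. Now apply Assumption 1. □

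Put $C_1=3+B\sqrt d$. Call $g\in\mathscr M$ *near* if $\min_{\vartheta\in D}\|f_\theta-g_\vartheta\|\le C_1\delta$ for every $\theta\in S$. Let $\dot g_\vartheta$ denote the derivative in $\vartheta$, and let $\Pi_{g,\vartheta}$ be the orthogonal projection onto its range.

From now on, $h=1/k$ and
$$U_g(\theta)=\sup_{\mathbb B(\theta,h)}\Delta_g.$$
The condition $\sqrt T\le k\le cT$ forces $T\ge c^{-2}$, so we may take $h$ to be small.

**LEMMA B.** *For sufficiently small $\delta$ and every near $g$:*

(a) *If $\theta\in S$, $\vartheta\in D$ and $\|f_\theta-g_\vartheta\|\le(C_1+2)\delta$, then $\|\Pi_{f,\theta}-\Pi_{g,\vartheta}\|\le1/4$.*

(b) *$\int(U_g\wedge h)^2dF\le C\int(\Delta_g\wedge h)^2dF+Ch^{2s}$.*

**PROOF.** (a) The constants in this part do not depend on $\delta$. For $\theta'\in S\cap\mathbb B(\theta,\sqrt\delta)$, choose $\vartheta'\in D$ with $\|f_{\theta'}-g_{\vartheta'}\|\le C_1\delta$. By (3), $|\vartheta'-\vartheta|\le C\sqrt\delta$. Taylor expansion of $f$ and $g$ gives
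$$\|(I-\Pi_{g,\vartheta})\dot f_\theta(\theta'-\theta)\|\le C\delta^{(1+\beta)/2}.$$
Lemma A, applied to this linear function of $\theta'$, yields $\|(I-\Pi_{g,\vartheta})\dot f_\theta\|\le C\delta^{\beta/2}$. The singular values of $\dot f_\theta$ are at least $\kappa$, and both ranges have dimension $d$. Hence the projections differ by at most $C\delta^{\beta/2}$. We now fix $\delta$ so that (a) holds and $(C_1+2)\delta\le r_0/8$.

(b) Fix $\theta\in S$. Take the frame formed by $f_\theta$ and an orthonormal basis of the range of $\dot f_\theta$. By (a), $g$ is adapted to it. On $\mathbb B(\theta,h)$, the function
$$u(\theta')=G^g(\xi(f_{\theta'}))-f_{\theta'}$$
has bounded $C^s$ norm, and $\Delta_g\le\|u\|\le C\Delta_g$ by Proposition 1. It differs from its Taylor polynomial by at most $Ch^s$. By Lemma A, $U_g(\theta)\le C\{\Delta_g(\theta')+h^s\}$ for all $\theta'$ in a set carrying half the mass of the ball. Thus
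$$(U_g(\theta)\wedge h)^2\le\frac{C}{F(\mathbb B(\theta,h))}\int_{\mathbb B(\theta,h)}(\Delta_g\wedge h)^2dF+Ch^{2s}.$$
Doubling gives $F(\mathbb B(\theta',h))\le CF(\mathbb B(\theta,h))$ when $|\theta-\theta'|\le h$. Integration in $\theta$ and Fubini's theorem complete the proof. □

We write $\Gamma$ for any quantity of the form $Ce^{Ck^2/T}$. It may change from line to line, and it absorbs fixed powers of $k/\sqrt T$.

**LEMMA C.** *Suppose that $m^{-1}\sum_j|X_j|^2\le C_0$, and put $\Lambda_\alpha=\Lambda[(x-\bar X)^\alpha]/\alpha!$. Then $\Lambda p=\sum_\alpha\Lambda_\alpha\,\partial^\alpha p(\bar X)$, and for each constant $C'$,*
$$\sum_{|\alpha|\le m}(C'k)^{|\alpha|}|\Lambda_\alpha|\le\Gamma.$$

**PROOF.** The first statement is Taylor's formula. Expanding the products shows that (4) remains valid when the same vector is subtracted from $x$ and from every $X_j$. Hence, for $\zeta\in\mathbb C^d$,
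$$\prod_j\{1+\zeta\cdot(X_j-\bar X)\}=\sum_\alpha\frac{m!}{(m-|\alpha|)!}\Lambda_\alpha\zeta^\alpha.$$
We have $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ and $\sum_j(X_j-\bar X)=0$. The product therefore has modulus at most $\exp(mC_0|\zeta|^2/2)$.

For $|\alpha|=l\ge1$, use Cauchy's estimate with radius $\sqrt{l/m}$, together with $m!/(m-l)!\ge(m/e)^l$. This gives $|\Lambda_\alpha|\le(C/\sqrt{ml})^l$. There are at most $d^l$ such indices, and
$$\sum_{l\ge1}\Big(\frac{Ck}{\sqrt{ml}}\Big)^l\le\sup_{l\ge1}\Big(\frac{2Ck}{\sqrt{ml}}\Big)^l\le\Gamma.\qquad\square$$

We next record the properties of the localization step. If $\epsilon_A>\delta$, Theorem 1 is trivial because the losses are bounded. Assume that $\epsilon_A\le\delta$, and let $g^*\in A$ attain $\epsilon_A$.

Let $\mathcal G$ be generated by the parameters and the first blocks, and put $I^+=\{i:\|\check f_i-f_i\|\le\delta\}$. For each curve $y$ in the net, the variables $y(t_{ij})^2-2Y_{ij}y(t_{ij})$ are sub-Gaussian with mean $\|y-f_i\|^2-\|f_i\|^2$. A union bound gives $P(i\notin I^+)\le Ce^{-cT}$.

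Let $\Omega\in\mathcal G$ be the event that $1,\dots,n_0\in I^+$ and that $\theta_1,\dots,\theta_{n_0}$ are $\delta$-dense in $S$. Covering $S$ by balls of radius $\delta/2$ shows that
$$P(\Omega^c)\le Ce^{-cT}+Ce^{-cn}. \tag{8}$$
On $\Omega$, we have $g^*\in A_0$, and every member of $A_0$ is near. For $i\in I^+$, Lemma B(a), applied to $g$ and to $g^0$, then shows that every near $g$ is adapted to $(\check f_i,\phi_i)$. This includes $f$ itself.

Let $x_i$ be the coordinate vector of $f_i$ in this frame, so that $|x_i|\le\delta$. By (3), $\sup_t|\phi_i(t)|\le C$. Given $\mathcal G$, the $X_{ij}$ are therefore independent and uniformly sub-Gaussian, with mean $x_i$. Let $\mathbb 1_i$ indicate that $i$ is retained, and put $Z_i=1+\sqrt T|\bar X_i-x_i|$. For $C_0$ large and some $c_0>0$, Chernoff's bound gives, on $\Omega$ and for $i\in I^+$,
$$P(\mathbb 1_i=0\mid\mathcal G)\le Ce^{-cT},\qquad E(e^{2c_0Z_i^2}\mid\mathcal G)\le C. \tag{9}$$

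Let $W_i(g)$ be the $i$th term of (5) at $g$ minus the same term at $g^*$. Put $\bar\epsilon=\epsilon_A+k^{-s}$ and
$$\mu_i(g)=\|P_i^g(x_i)-f_i\|^2-\|P_i^{g^*}(x_i)-f_i\|^2,\qquad V_i(g)=U_g(\theta_i)+\bar\epsilon.$$

**LEMMA D.** *There is a $\Gamma$ such that on $\Omega$, for $i\in I^+$, $g\in A_0$ and $0<\lambda\le T/\Gamma$,*
$$E\big[e^{\lambda\mathbb 1_i\{\mu_i(g)-W_i(g)\}}\mid\mathcal G\big]\le\exp\{\Gamma\lambda^2V_i(g)^2/T+C\lambda e^{-cT}\}.$$

**PROOF.** We condition on $\mathcal G$ and drop $i$ and $g$ where possible. Put
$$w=P^g-P^{g^*},\qquad v=P^g+P^{g^*}-2f_i,\qquad p(x)=\langle w(x),v(x)\rangle.$$
With $a_1(t)=\Lambda[wv(t,\cdot)]$ and $a_2(t)=\Lambda[w(t,\cdot)]$, we have
$$W=\frac1m\sum_{j\in I_3}\{a_1(t_{ij})-2a_2(t_{ij})\varepsilon_{ij}\},\qquad\int a_1\,d\nu=\Lambda p,\qquad\mu=p(x_i).$$

STEP 1: *Derivative bounds.* By Proposition 1(iii), on $J\times\frac12Q$,
$$|w|+|v|\le C,\qquad|\partial^\alpha w|+|\partial^\alpha v|\le(Ck)^{|\alpha|}/k\quad(\alpha\ne0). \tag{10}$$
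By Proposition 1(ii) and (iii), $\|w(x_i)\|+\|v(x_i)\|\le CV$.

We have $\psi^f(x_i)=\theta_i$. If $|x-x_i|\le c/k$, then $\theta'=\psi^f(x)$ lies in $\mathbb B(\theta_i,h)$, and $\xi(f_{\theta'})=x$. Proposition 1(ii) with $y=f_{\theta'}$ gives $\|G^g(x)-G^{g^*}(x)\|\le CV$ on this ball.

The Taylor polynomial of $G^g-G^{g^*}$ at $x_i$ obeys the same bound, since $V\ge k^{-s}$. By equivalence of norms on polynomials, the derivatives at $x_i$ of order $|\alpha|\le s_0$ have norm at most $Ck^{|\alpha|}V$. A further Taylor expansion and Proposition 1(iii) give, for all $\alpha$ and all $x\in\frac12Q$,
$$\|\partial^\alpha w(x)\|\le C(Ck)^{|\alpha|}V(1+k|x-x_i|)^s.$$
Put $H=\min\{VZ^s,\ V+Z/\sqrt T\}$, so that $H\ge V$. Combining the last bound with (10), we obtain for a retained individual
$$\|\partial^\alpha w(\bar X)\|\le\Gamma(Ck)^{|\alpha|}H,\qquad\|v(\bar X)\|\le C(V+Z/\sqrt T). \tag{11}$$

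STEP 2: *Consequences for a retained individual.* Leibniz's rule, (10), (11) and Lemma C give
$$\sup_t(|a_1|+|a_2|)\le\Gamma,\qquad\|a_1\|+\|a_2\|\le\Gamma H. \tag{12}$$

For $\alpha\neq0$ we claim that $|\partial^\alpha p(\bar X)|\le\Gamma(Ck)^{|\alpha|}HZ/\sqrt T$. For the Leibniz terms in which $v$ is differentiated, this follows from (10) and (11). The remaining term is at most $C\|\partial^\alpha w(\bar X)\|(V+Z/\sqrt T)$. Bound its first part by (10) and its second part by (11).

Moreover,
$$|p(\bar X)-p(x_i)|\le|\langle w(\bar X),v(\bar X)-v(x_i)\rangle|+|\langle w(\bar X)-w(x_i),v(x_i)\rangle|\le\Gamma HZ/\sqrt T.$$
Lemma C now yields
$$|\Lambda p-\mu|\le\Gamma HZ/\sqrt T. \tag{13}$$

STEP 3: *The effect of retention on the mean.* Without the retention rule, $E\Lambda p=\mu$. Expand $p$ about $x_i$. Each $\Lambda[(x-x_i)^\alpha]$ is an average of products of $|\alpha|$ independent variables with bounded second moments, and $|\partial^\alpha p(x_i)|\le C(Ck)^{|\alpha|}$. Hence $E(\Lambda p-\mu)^2\le Ce^{Ck}$. If $k/T$ is at most a sufficiently small constant, the Cauchy–Schwarz inequality and (9) give
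$$|E\,\mathbb 1_i(\Lambda p-\mu)|\le Ce^{-cT}. \tag{14}$$

STEP 4: *The exponential moment.* Condition also on block $I_2$, and suppose that $i$ is retained. For $\lambda'=\lambda/m\le1/\Gamma$, Assumption 2 and (12) give
$$Ee^{-\lambda'(a_1-2a_2\varepsilon)}\le\int e^{-\lambda'a_1+2\sigma^2\lambda'^2a_2^2}\,d\nu\le1-\lambda'\Lambda p+C\lambda'^2(\|a_1\|^2+\|a_2\|^2).$$
Fix a sufficiently large $\Gamma_1$ of the form $\Gamma$, and put
$$\eta=\lambda\Gamma_1/T,\qquad\omega=\eta\sqrt T\,V,\qquad M=\eta\sqrt T\,H=\min\{\omega Z^s,\ \omega+\eta Z\}.$$
After multiplying over $j\in I_3$, we see that the expectation in the lemma is at most $Ee^\Xi$, where
$$\Xi=\mathbb 1_i\{\lambda(\mu-\Lambda p)+M^2\}.$$
If $\eta$ is at most a small constant, (13) gives
$$|\Xi|\le MZ+M^2\le C\omega^2+c_0Z^2.$$

If $\omega\ge1$, then (9) gives $Ee^\Xi\le Ce^{C\omega^2}\le e^{C'\omega^2}$.

If $\omega<1$, then also $|\Xi|\le2\omega Z^{2s}$. The inequality $e^\Xi\le1+\Xi+\Xi^2e^{|\Xi|}$, with (9) and (14), gives $Ee^\Xi\le1+C\lambda e^{-cT}+C\omega^2$.

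Since $\omega^2=\Gamma_1^2\lambda^2V^2/T$, the lemma follows. □

**PROOF OF THEOREM 1.** Fix $\lambda$ in the range of Lemma D, and define
$$\Theta_0=\max_{g\in A_0}\sum_{i\in I^+}\big[\lambda\mathbb 1_i\{\mu_i(g)-W_i(g)\}-\Gamma\lambda^2V_i(g)^2/T-C\lambda e^{-cT}\big]$$
on $\Omega$, with $\Theta_0=0$ elsewhere. Define also
$$\Theta_1=\max_{g\in A}h^{-2}\sum_i\Big[(U_g(\theta_i)\wedge h)^2-2\int(U_g\wedge h)^2dF\Big],$$
$$\Theta_2=\max_{g\in A}h^{-2}\sum_i\Big[\tfrac12\int(\Delta_g\wedge h)^2dF-(\Delta_g(\theta_i)\wedge h)^2\Big].$$
The exponential of each sum has expectation at most 1. For $\Theta_0$ this holds given $\mathcal G$, by Lemma D and conditional independence. For the other two it follows from $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$. Thus $\Theta=\max(0,\Theta_0,\Theta_1,\Theta_2)$ satisfies
$$P(\Theta>\log|A|+\tau)\le3e^{-\tau},\qquad E\Theta\le C\log(2|A|). \tag{15}$$

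Since $\Delta_g$ is Lipschitz, $U_g\le\Delta_g+C(U_g\wedge h)$. Lemma B(b) therefore gives, for every near $g\in A$,
$$\frac1n\sum_iV_i(g)^2\le C\{L_n(g)+\bar\epsilon^2+h^2\Theta/n\}. \tag{16}$$

Call $i$ *exceptional* if $i\notin I^+$ or $\mathbb 1_i=0$, and put
$$\mathcal E=\frac\Gamma n\sum_{i\ \mathrm{exceptional}}\Big(1+\frac1m\sum_{j\in I_3}|\varepsilon_{ij}|\Big).$$
By (9) and the bound on $P(i\notin I^+)$, we have $E(\mathcal E;\Omega)\le\Gamma e^{-cT}$. This is at most $Ck^{-2s}$ when $k/T$ is small enough.

The first bound in (12) uses only (10) and Lemma C, so it holds for every retained individual. On $\Omega$, the definition of $\tilde f$ gives $\sum_i\mathbb 1_iW_i(\tilde f)\le0$. Hence $n^{-1}\sum_{i\in I^+}\mathbb 1_iW_i(\tilde f)\le\mathcal E$.

For $i\in I^+$, Proposition 1 gives $\mu_i(g)\ge\frac12\Delta_g(\theta_i)^2-C\bar\epsilon^2$. Since $\Delta_g$ is bounded and $e^{-cT}\le C\bar\epsilon^2$, we obtain on $\Omega$
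$$\tfrac12L_n(\tilde f)\le C\bar\epsilon^2+\frac{\Gamma\lambda}{T}\,\frac1n\sum_iV_i(\tilde f)^2+\frac{\Theta}{n\lambda}+2\mathcal E.$$
Insert (16), and take $\lambda=cT/\Gamma$ with $c$ so small that $L_n(\tilde f)$ has coefficient at most $1/4$ on the right. Then
$$L_n(\tilde f)\le C\bar\epsilon^2+\frac{\Gamma\,\Theta}{nT}+C\mathcal E\qquad\text{on }\Omega.$$

Assertion (a) follows from (8) and (15). The probability that $\Omega$ occurs and some individual is exceptional is at most $Cne^{-cT}$, and this gives (b).

Finally, on $\Omega$ and for nonexceptional $i$, Proposition 1 gives
$$\|\tilde f_{\tilde\theta_i}-f_i\|=\|G_i^{\tilde f}(\bar X_i)-f_i\|\le C\{\Delta_{\tilde f}(\theta_i)+|\bar X_i-x_i|\}. \tag{17}$$
Together with (9) and (a), this proves (c). □

**PROOF OF COROLLARY 1.** Put $R=n/T^{s(1+\gamma/2)-1}$. Take $k=\lceil\sqrt{T\ell}\,\rceil$, where
$$\ell=\max\big[1,\ c'\min\{T,\log(e+R)\}\big].$$
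For small $c'$, this $k$ is admissible and $e^{Ck^2/T}\le C(e+R)^{1/2}$. Let $A$ be an $\epsilon$-net with $\epsilon^{2+\gamma}=(e+R)^{1/2}/(nT)$. Then $b_k(A)\le C(\epsilon^2+k^{-2s})$.

If $R\le1$, then $\epsilon^2\le C(nT)^{-2/(2+\gamma)}$. If $R>1$, then
$$\epsilon^2\le CT^{-s}R^{-1/(2+\gamma)}\le C\{T\log(e+R)\}^{-s}.$$
Finally, $e^{-cn}\le C/(nT)$ when $n\ge C\log T$. □

**PROOF OF COROLLARY 2.** Apply Theorem 1(b) with $\tau=2\log n$, together with (8), (9) and the Borel–Cantelli lemma. Almost surely, $L_n(\tilde f)\to0$, relation (17) eventually holds for all $i$, and $\max_i|\bar X_i-x_i|\to0$. The empirical law of the $\theta_i$ also converges to $F$. Fix an outcome with these properties.

Every subsequence has a further subsequence along which $\tilde f$ converges to some $g\in\mathscr M$. Then $\Delta_{\tilde f}\to\Delta_g$ uniformly, so $\int\Delta_g^2\,dF=0$ and $\Delta_g=0$ on $S$. By (3), there is a unique map $\chi:S\to D^+$ with $g_{\chi(\theta)}=f_\theta$, and it is Lipschitz.

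Relations (17) and (3) give $\max_i|\tilde\theta_i-\chi(\theta_i)|\to0$. Hence $\tilde F\to F\circ\chi^{-1}$. By Assumption 4, $N(\tilde f,\tilde F)$ and its inverse converge uniformly on compact sets to a homeomorphism extending $\chi$ and to its inverse. Both conclusions follow along the subsequence, and hence along the whole sequence. □

Two further lemmas are needed for Theorem 2. Start from a shape that satisfies the conditions defining $\mathscr Z$ with a smaller $B_0$ and a larger $\kappa$. Convolve it with a narrow Gaussian kernel in the interval version, or with a Fejér kernel of high order in the periodic version. This does not increase the $C^s$ norm, and it changes the shape arbitrarily little in $C^1$.

We obtain an entire function $z_0$ that still satisfies both conditions with room to spare, and whose derivative is bounded on horizontal strips. In the periodic version $z_0$ is a trigonometric polynomial.

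Fix an integer $j_0$ with $j_0|J'|\ge\max_{D^+}\theta^{(2)}$. For a real trigonometric polynomial $u$ of period 1, put $z_u(x)=z_0(x)+u(j_0x)$.

**LEMMA E.** *There are $c$ and $K_0$ with the following property. Suppose that $u$ and $u'$ have $C^s$ norm at most $c$ and no frequencies of modulus below $K_0$. Then $z_u,z_{u'}\in\mathscr Z$, and for every $\hat z$,*
$$\rho(\hat z,z_u)+\rho(\hat z,z_{u'})\ge c\|u-u'\|.$$

**PROOF.** The perturbation changes $f^{z_0}_\vartheta-f^{z_0}_{\vartheta'}$ by at most $C\|u\|_{C^s}|\vartheta-\vartheta'|$ in sup norm. This proves that $z_u\in\mathscr Z$.

By analytic continuation, $\vartheta\mapsto f^{z_0}_\vartheta$ remains an injective immersion when the curves are restricted to $J'$. By compactness it satisfies (3) in $L^2(J')$ with some positive constant. The same is then true for the perturbed shapes.

For $\vartheta,\vartheta'\in D^+$ put
$$w=f^{z_u}_\vartheta-f^{z_{u'}}_\vartheta,\qquad v=f^{z_{u'}}_{\vartheta'}-f^{z_{u'}}_\vartheta.$$
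The $\beta$-Hölder norm of $v$ on $J'$ is at most $C|\vartheta-\vartheta'|\le C\|v\|_{L^2(J')}$. So, if $v\ne0$, its normalization lies in a fixed compact subset of $L^2(J')$.

The interval $J'$ contains a full period of $w$, so $\|w\|_{L^2(J')}\ge c\|u-u'\|$. By the Cauchy–Schwarz inequality for Fourier coefficients, $w$ has a primitive bounded by $CK_0^{-1/2}\|u-u'\|$. The normalization of $w$ therefore tends weakly to zero as $K_0\to\infty$, and hence uniformly against compact sets.

For large $K_0$, the cosine of the angle between $v$ and $w$ is thus at most $1/2$ in modulus. This gives $\|w-v\|_{L^2(J')}\ge c\|u-u'\|$. Since $w-v=f^{z_u}_\vartheta-f^{z_{u'}}_{\vartheta'}$, the triangle inequality completes the proof. □

Write $b=\theta^{(3)}$. In the periodic version, let $F$ be uniform on $D$. In the interval version, let the coordinates be independent and uniform, except that $b$ has density
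$$\pi_3(b)\propto(b-b_1)^a(b_2-b)^a$$
on its range $[b_1,b_2]$, where $a=\lceil2q\rceil$. Assumption 1 holds if $B_F$ is large enough.

Below, $\|\cdot\|_1$ is the $L^1$ norm in the data $(t,Y)\in[0,1]^T\times\mathbb R^T$ of one individual, and $\mathrm i=\sqrt{-1}$.

**LEMMA F.** *Let $1\le K\le T$ and $l\ge1$. Let $\Phi(b)$ be a function of the data that is entire in $b$, and of period 1 in the periodic version. Suppose that, for one choice of sign,*
$$\|\Phi(b\pm\mathrm iy)\|_1\le M\exp(-c_2lKy+C_2Ty^2),\qquad b\in\mathbb R,\quad0\le y\le1.$$
*Then $\|\int\Phi(b)\pi_3(b)\,db\|_1\le CM\eta_l$, where*
$$\eta_l=e^{-clK^2/T}+(lK)^{-a-1}.$$
*In the periodic version the second term of $\eta_l$ is omitted.*

**PROOF.** Move the path of integration to height $\pm c'K/T$, where $c'=\min\{1,c_2/(2C_2)\}$. Up to that height the exponent is at most $-c_2lKy/2$. The horizontal part gives the first term. In the periodic version the two vertical parts cancel. In the interval version $|\pi_3|\le Cy^a$ on them, and integration gives the second term. □

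**PROOF OF THEOREM 2.** (a) Use Corollary 1 with $\gamma=1/s$. Draw an index $I$ uniformly from $\{1,\dots,n\}$, and put $\hat z=\tilde f_{\tilde\theta_I}$. Let $\vartheta^\circ$ attain $\Delta=\Delta_{\tilde f}(\theta_I)$.

Suppose that $\Omega$ occurs, that $I$ is not exceptional, and that $\Delta$ and $|\bar X_I-x_I|$ are below a small constant. By (17) and (3), $\tilde\theta_I$ is close to $\vartheta^\circ$. The transformations in (2) form a group, so an element close to the identity carries $\tilde f_{\vartheta^\circ}$ to $\hat z$. The same element carries $f_I$ to $f_{\theta'}$ for some $\theta'\in D^+$. In the interval version its change of time maps $J'$ into $J$. Hence $\rho(\hat z,z)\le C\Delta$ in both versions.

This inequality also holds when $\Delta$ is not small, because $\rho(\hat z,z)$ is bounded. By (8) and (9),
$$E\rho(\hat z,z)^2\le C\{EL_n(\tilde f)+e^{-cT}+e^{-cn}\}\le Cr_{n,T}.$$

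(b), (c) Put $R=n/T^{s-1/2}$, so that $(nT)^{-2s/(2s+1)}=T^{-s}R^{-2s/(2s+1)}$. Up to constants, the first term of $r_{n,T}$ dominates when $R\le1$, and the second when $R>1$.

In each step we choose an integer $K\ge K_0$, put $\epsilon=c_3K^{-s}$ with $c_3$ small, and show that the risk is at least $c\epsilon^2$. In the first two steps the errors are $N(0,\sigma^2)$.

Let $\varphi$ be the $N(0,\sigma^2I_T)$ density. With the design and the other coordinates of $\theta$ fixed, let $\mathbf m(b)=(f^{z_0}(t_j,\theta))_{j\le T}$. For $|y|\le1$ we have $|\operatorname{Im}\mathbf m(b+\mathrm iy)|^2\le CTy^2$. Also
$$|\varphi(Y-\mathbf m)|=\varphi(Y-\operatorname{Re}\mathbf m)\,e^{|\operatorname{Im}\mathbf m|^2/(2\sigma^2)}.$$
Hence, for real $\mathbf u$ and complex $\mathbf v$, at the point $b+\mathrm iy$,
$$\int|\varphi(Y-\mathbf m-\mathbf u)|\,dY\le e^{CTy^2},\qquad\int|\mathbf v\cdot\nabla\varphi(Y-\mathbf m)|\,dY\le C|\mathbf v|e^{CTy^2}. \tag{18}$$

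STEP 1: $R\le T^{\beta/3}$. Let $\mathcal F(x)=\{\sin(\pi Kx)/(K\sin\pi x)\}^2$. For $\omega\in[0,1]^K$ put
$$v_l(x)=\epsilon\,\mathcal F(x-l/K)\cos(4\pi Kx),\qquad u_\omega=\sum_{l=1}^K\omega_lv_l.$$
All frequencies have modulus between $K$ and $3K$. Since $\sum_l\mathcal F(x-l/K)=1$, we have $|u_\omega|\le\epsilon$. Bernstein's inequality then gives $\|u_\omega\|_{C^s}\le Cc_3$. The Fourier coefficients of $\mathcal F$ are $K^{-1}(1-|j|/K)_+$, so Parseval's identity gives
$$\frac{\epsilon^2}{4K}|\omega-\omega'|^2\le\|u_\omega-u_{\omega'}\|^2\le\frac{\epsilon^2}{2K}|\omega-\omega'|^2. \tag{19}$$

We bound the Fisher information for $\omega_l$ in the data of one individual. Let $\mathbf u$ and $\mathbf v$ be the contributions of $u_\omega$ and $v_l$ to the mean vector, and put $\iota^2=T\epsilon^2/K$. For $K\le T$, relation (19) and the bound $|v_l|\le\epsilon$ give $E|\mathbf v|^4\le C\iota^4$.

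The score $\dot\ell$ is the conditional expectation of $\sigma^{-2}\sum_j\mathbf v_j\varepsilon_j$ given the data. Hence $E\dot\ell^4\le C\iota^4$. Its first absolute moment is
$$E|\dot\ell|=\Big\|\int\mathbf v\cdot\nabla\varphi(Y-\mathbf m-\mathbf u)\,dF\Big\|_1.$$
Since $\int|\mathbf u^{\mathsf T}\nabla^2\varphi\,\mathbf v|\,dY\le C|\mathbf u||\mathbf v|$, deleting $\mathbf u$ changes this norm by at most $C\sqrt T\epsilon\,\iota$.

After deleting $\mathbf u$, split $v_l$ into its parts with positive and with negative frequencies. For either part, move $b$ by $\pm\mathrm iy$ in the direction of decay. By Parseval's identity, the root mean square over the design of the corresponding vector is at most $C\iota e^{-cKy}$. By (18) and Lemma F, each part contributes at most $C\iota\eta_1$.

Hölder's inequality gives $E\dot\ell^2\le(E|\dot\ell|)^{2/3}(E\dot\ell^4)^{1/3}$. Thus, uniformly in $\omega$,
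$$nE\dot\ell^2\le Cc_3^2\,nTK^{-2s-1}\min\big\{1,(\eta_1+\sqrt TK^{-s})^{2/3}\big\}. \tag{20}$$

If $R\le1$, take $K=\lceil(nT)^{1/(2s+1)}\rceil$. If $1<R\le T^{\beta/3}$, take $K=\lceil\{C_3T\log(e+R)\}^{1/2}\rceil$ with $C_3$ large. In the latter case $nTK^{-2s-1}\le R$ and
$$\eta_1+\sqrt TK^{-s}\le R^{-3/2}+2T^{-\beta/2}\le3R^{-3/2}.$$
In both cases $K_0\le K\le T$ for large $T$, and (20) is at most 1 for small $c_3$.

Integrate the derivative of the root density along an edge of the cube. The laws of the full sample at adjacent vertices then satisfy $\int(\sqrt{dP}-\sqrt{dP'})^2\le1/4$, so their total variation distance is at most $1/2$. By Assouad's lemma [Tsybakov (2009), Theorem 2.12], every estimator of $\omega\in\{0,1\}^K$ has maximal expected Hamming error at least $K/4$.

Apply this to the vertex that minimizes $\rho(\hat z,z_{u_\omega})$. Lemma E and (19) give $\mathrm{Risk}_{n,T}\ge c\epsilon^2\ge c\,r_{n,T}$.

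STEP 2: $R>T^{\beta/3}$ and $\log n\le cT$. Here $\log n\asymp\log(e+R)$. Take $K=\lceil(C_3T\log n)^{1/2}\rceil$, which is at most $T$ if $c$ is small, and put $u_\pm(x)=\pm\epsilon\cos(2\pi Kx)$. For a real phase $\zeta$ define
$$p(b,\zeta)=\varphi(Y-\mathbf m(b)-\mathbf u(\zeta)),\qquad\mathbf u_j(\zeta)=\epsilon\theta^{(1)}\cos\big(2\pi j_0Kt_j/\theta^{(2)}-\zeta\big).$$
Given $\theta$, the densities under $u_+$ and $u_-$ are $p(b,\zeta_b)$ and $p(b,\zeta_b+\pi)$, where $\zeta_b=2\pi j_0Kb/\theta^{(2)}$.

Expand $p(b,\zeta)=\sum_lp_l(b)e^{\mathrm il\zeta}$. After integration over $b$, the two densities differ by
$$2\sum_{l\ \mathrm{odd}}\int p_l(b)e^{\mathrm il\zeta_b}\pi_3(b)\,db. \tag{21}$$
By (18), $\|p_l(b+\mathrm iy)\|_1\le e^{CTy^2}$. Lemma F therefore bounds the norm of (21) by $C\sum_{l\ge1}\eta_l\le C\eta_1$, uniformly in the other coordinates of $\theta$.

The laws of the full sample are thus within $Cn\eta_1$ in total variation. This is at most $1/2$ for large $C_3$ and $T$. In the interval version we use here that $nK^{-a-1}\le T^{-1/2}$. The two-point testing bound and Lemma E give $\mathrm{Risk}_{n,T}\ge c\epsilon^2\ge c\,r_{n,T}$. This proves (b) and the first part of (c).

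STEP 3: *Periodic version, $\log n>cT$.* Here $r_{n,T}\asymp T^{-2s}$. Let $Y_{ij}$ take the values $\pm\sigma$, with conditional mean $f(t_{ij},\theta_i)$. This is possible because $\sigma\ge\sup|f^z|$, and Assumption 2 holds by Hoeffding's lemma.

Use $u_\pm$ as in Step 2, now with $K=T\deg z_0+1$. The likelihood becomes
$$p(b,\zeta)=\prod_{j=1}^T\tfrac12\big[1+\sigma^{-2}Y_j\{\mathbf m_j(b)+\mathbf u_j(\zeta)\}\big].$$
Each $p_l$ is a trigonometric polynomial in $b$ of degree less than $K$, so every term of (21) vanishes. The two models have the same law for every $n$. Lemma E gives $\mathrm{Risk}_{n,T}\ge cT^{-2s}$. □
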